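# Transition matrix estimation and pattern recovery for high-dimensional vector autoregressive models without local stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse high-dimensional vector autoregressions whose transition matrices and innovation covariances may change arbitrarily at every time step. We show that, when the innovations have a Gaussian component, the rate for estimating an entry depends on the smoothness of that entry alone. With $n$ observations of $d$ series, each having at most a fixed number $s$ of parents, the minimax max-norm rate over the entries of Hölder smoothness $\beta$ is exactly $\{(\log n)^{s-1/2}(\log d)/n\}^{\beta/(2\beta+1)}$. For iid innovations, the sparsity pattern is recoverable with no smoothness at all. All edges of root-mean-square size above $\{(\log d)/n\}^{1/4}$, up to logarithmic factors, are found without false positives, and this order is optimal. We also locate the limit of these phenomena. If $\log d=n^{o(1)}$, the classical exponent $\beta/(2\beta+1)$ is attainable if and only if $s=o(\log n)$. For $s\ge C\log n$, a constant nonzero entry cannot be distinguished from a zero entry.

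## 1 Introduction

The time-varying vector autoregression (TV-VAR)
$$
\mathbf x_i=A_i\mathbf x_{i-1}+\mathbf e_i,\qquad i=1,\dots,n,\qquad \mathbf x_0=\mathbf 0\in\mathbb R^d, \tag{1.1}
$$
is a standard model for evolving networks in economics and finance. Extending the stationary method of [11], Ding, Qiu and Chen [6] estimate a sparse $A_i$ from kernel-smoothed Yule–Walker equations. They obtain the order $\{(\log d)/n\}^{2/5}$, up to matrix-norm factors, and control the false positives and false negatives of the estimated pattern. Their theory requires the whole system to be locally stationary [5].

This requirement is restrictive. To respect it, the stock price analysis in [6] avoids two financial crises and screens out series with visible change points. A violation can also corrupt entries that are perfectly smooth.

**Example 1.1.** Let $d=4$, let the $\mathbf e_i$ be iid $N(\mathbf 0,I)$, and let the only nonzero entries be
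$$
A_{i,21}=1/2,\qquad A_{i,31}=(-1)^i/2,\qquad A_{i,43}=(-1)^{i-1}/2 .
$$
Average the population covariances over a window of even length away from the origin. The lag-zero average is diagonal, and the Yule–Walker equations return $A_{42}=1/10$ and $A_{43}=0$. The true edge $3\to4$ is lost, and a spurious constant edge $2\to4$ appears.

Later high-dimensional work also restricts the time variation of all parameters. Smooth coefficients are assumed in [4], and the local lasso and desparsified lasso of [1] assume that every coefficient is Lipschitz. Abrupt changes are allowed in [17, 19] when they are well separated. In the random coefficient VAR, treated for example in [10], the coefficient noise is independent of the past and can be absorbed into the error.

Related questions arise in regression. A varying coefficient can be estimated at its own rate when the others are less smooth but still twice differentiable [7]. For general designs, rough nuisance functions slow the rate polynomially, with an exponent that vanishes with their smoothness [16].

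In this paper we determine what can be learned from (1.1) when no regularity in time is imposed on the system. Each observation then brings its own unknown parameters. We have three main results.

1. Each entry can be estimated at the rate given by its own smoothness, whatever the other entries do. For fixed in-degree $s$, the exact price is a factor $(\log n)^{s-1/2}$ in sample size (Theorems 3.1 and 3.2).
2. The sparsity pattern can be recovered even if no entry is smooth, although the $A_i$ are then not estimable (Theorems 3.3 and 3.4).
3. Both tasks are possible for $s\le c\log n$ and impossible for $s\ge C\log n$ (Theorem 3.5).

Our starting point is that a coefficient has no effect when its regressor is zero. Graham and Powell [9] use this idea, in the form of "stayers", for panels with correlated random coefficients; see also [3]. Restricting to a small ball around zero would cost a power of $n$. We avoid this cost with a band-limited kernel, a device familiar from the estimation of normal mixtures [13]. Our treatment of the unknown parent set is related to the neighborhood tests of [2, 15].

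Section 2 gives the estimators, Section 3 the results, and Section 4 the proofs.

We write $X_{ij}$ and $e_{ij}$ for the coordinates of $\mathbf x_i$ and $\mathbf e_i$, and $\mathbf x_{i,S}$ for the subvector indexed by $S\subset J=\{1,\dots,d\}$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, $\rho(\cdot)$ is the spectral norm, and $\iota=\sqrt{-1}$. Constants $c,C>0$ may change from line to line and never depend on $n$, $d$ or $s$. Throughout, $d\ge2$, $s\ge1$, and
$$
\ell=1+\frac{\log n}{s},\qquad \Lambda=\ell^{\,s-1/2}.
$$

## 2 Method and algorithm

Let $S_j=\{k:A_{i,jk}\ne0\text{ for some }i\}$ be the parent set of series $j$. If $k\notin S$ and $S\supset S_j\setminus\{k\}$, then
$$
X_{ij}=A_{i,jk}X_{i-1,k}+e_{ij}\qquad\text{on the event }\{\mathbf x_{i-1,S}=\mathbf 0\}.
$$
We imitate conditioning on this null event by signed weights. Put $R=1+4\sqrt{s+\log n}$ and, for $\mathbf x\in\mathbb R^q$, define
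$$
K(\mathbf x)=(2\pi)^{-q/2}e^{-|\mathbf x|^2/2}\int_{|\boldsymbol\nu|\le R}\cos(\boldsymbol\nu^\top\mathbf x)\,d\boldsymbol\nu ,
$$
with $K=1$ when $q=0$.

**Estimating an entry.** Fix a time $i_0\in\{2,\dots,n\}$, a degree $p\ge0$, and a set $\mathcal N\subset\{p+1,\dots,n-1\}$ of window lengths. Let $I_N\subset\{2,\dots,n\}$, $N\in\mathcal N$, be nested intervals of $N$ integers containing $i_0$. For $S\not\ni k$, put
$$
\mathbf u_i=\big(\{(i-i_0)/N\}^r\big)_{r=0}^p,\qquad \xi_i=K(\mathbf x_{i-1,S})\,X_{i-1,k}\,e^{-X_{i-1,k}^2/2}.
$$
Let $\hat b(S)$ be the first coordinate of the solution $\hat{\boldsymbol\theta}$ of
$$
\sum_{i\in I_N}\xi_i\mathbf u_i\big(X_{ij}-X_{i-1,k}\,\mathbf u_i^\top\hat{\boldsymbol\theta}\big)=\mathbf 0, \tag{2.1}
$$
and let $\hat b(S)=0$ if the system is singular. With $S,T$ ranging over subsets of $J\setminus\{k\}$, define
$$
b^+=\min_{|S|\le s-1}\max_{|T|\le s}\hat b(S\cup T),\qquad b^-=\max_{|S|\le s-1}\min_{|T|\le s}\hat b(S\cup T).
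$$
Let $\tilde A_{jk}(N)$ be the median of $b^-$, $0$ and $b^+$, clipped to $[-1,1]$.

We select the window for each entry by the rule of [8]. For a tuning constant $\tau$, put
$$
\varepsilon_N=\sqrt{\frac{\Lambda\log(d|\mathcal N|)}{N}},\qquad \mathcal C_N=\big\{b\in[-1,1]:|b-\tilde A_{jk}(N)|\le2\tau^s\varepsilon_N\big\}.
$$
The estimator $\hat A_{jk}$ is the midpoint of $\bigcap_{N'\le N}\mathcal C_{N'}$ for the largest $N\in\mathcal N$ at which this intersection is nonempty.

**Estimating the pattern.** Let $I\subset\{2,\dots,n\}$ be a set of $N$ time points, and let $\omega=(1+M)^{-1/2}$ with $M$ as in Assumption 3 below. Define
$$
T_j(S)=\frac{\big|\sum_{i\in I}K(\mathbf x_{i-1,S})\,e^{\iota\omega X_{ij}}\big|}{\sum_{i\in I}K(\mathbf x_{i-1,S})},
$$
clipped to $[0,1]$, and equal to $0$ if the denominator vanishes. This statistic measures how concentrated $X_{ij}$ is when $\mathbf x_{i-1,S}=\mathbf 0$. With $\eta_N=\{\ell^{s/2}(\log d)/N\}^{1/2}$, set
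$$
\hat S=\Big\{(j,k):\ \max_{|S|\le s}T_j(S)-\max_{|S|\le s,\ k\notin S}T_j(S)>\tau^s\eta_N\Big\}.
$$

Both procedures enumerate $d^{O(s)}$ subsets, so they run in polynomial time for fixed $s$.

## 3 Asymptotic properties

### 3.1 Arbitrarily varying VAR processes

Let $\mathcal P(s)$ be the class of models (1.1) with deterministic $A_i$ that satisfy the following conditions.

1. $|S_j|\le s$ for every $j$.
2. $\rho(A_i)\le\bar\rho<1$ for every $i$.
3. $\mathbf e_i=\mathbf g_i+\mathbf e_i'$, where $\mathbf g_1,\mathbf e_1',\mathbf g_2,\mathbf e_2',\dots$ are independent, $\mathbf g_i\sim N(\mathbf 0,I)$, and $\mathbb E\exp(\mathbf v^\top\mathbf e_i')\le\exp(M|\mathbf v|^2/2)$ for all $\mathbf v$.

Apart from the common parent sets, nothing links the parameters at different times. Assumption 3 includes $\mathbf e_i\sim N(\mathbf 0,\Psi_i)$ for arbitrary, possibly dense, $\Psi_i$ with $I\preceq\Psi_i\preceq(1+M)I$. The lower bound $I$ fixes the units. Exogenous random parameters that obey these bounds, such as Markov switching coefficients, are covered by conditioning.

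In exchange for dropping smoothness, we ask more than [6] in two respects. The innovations have a Gaussian component, and sparsity is exact and counted over time. The upper bounds use Assumption 1 only over the largest window. Theorem 3.5(ii) shows that counting parents separately at each time would not suffice.

In all lower bounds we take $\bar\rho\ge1/2$ and $M\ge11$.

### 3.2 Rate of convergence

Let $B_{jk}(N)=\min_P\max_{i\in I_N}|A_{i,jk}-P(i)|$, where $P$ ranges over polynomials of degree at most $p$. This quantity involves only the entry $(j,k)$.

**Theorem 3.1.** *There are $\tau$ and $C$, depending only on $(\bar\rho,M,p)$, such that the following holds for every model in $\mathcal P(s)$. With probability at least $1-d^{-5}$,*
$$
|\hat A_{jk}-A_{i_0,jk}|\le C^s\varepsilon_N\qquad\text{for all }j,k\text{ and all }N\in\mathcal N\text{ with }B_{jk}(N)\le\varepsilon_N .
$$

For $\beta,L>0$, call an entry $(\beta,L)$-smooth if $A_{i,jk}=f(i/n)$, where $f^{(\lceil\beta\rceil-1)}$ is Hölder on $[0,1]$ with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Put
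$$
\Delta(\hat A)=\max_{(j,k)\ (\beta,L)\text{-smooth}}|\hat A_{jk}-A_{i_0,jk}|,\qquad r_n=\Big(\frac{\Lambda\log d}{n}\Big)^{\beta/(2\beta+1)} .
$$
For $p\ge\lceil\beta\rceil-1$, Taylor's theorem gives $B_{jk}(N)\le L(N/n)^\beta$ for these entries. Take the single window $N=\lfloor c\,n\,r_n^{1/\beta}\rfloor$ with $c=c(\beta,L)$ small. For large $n$, Theorem 3.1 yields
$$
\mathbb P\{\Delta(\hat A)\le C^sr_n\}\ge1-d^{-5}, \tag{3.1}
$$
where $C$ now also depends on $(\beta,L)$. The case $r_n\ge1$ is trivial.

With dyadic windows, one estimator attains this bound for each entry at its own unknown $\beta\le p+1$, with $\log d$ replaced by $\log d+\log\log n$. In particular, constant entries and zero entries are estimated at a nearly parametric rate.

The next theorem shows that (3.1) is sharp, including the factor $\Lambda$.

**Theorem 3.2.** *Let $\epsilon\in(0,1)$. There are $c$ and $C$, depending only on $(\beta,L,\epsilon)$, such that if $s\le c\log n$ and $2s+1\le d\le\exp(n^{1-\epsilon})$, then*
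$$
\inf_{\hat A}\ \sup_{\mathcal P(s)}\ \mathbb P\{\Delta(\hat A)\ge C^{-s}r_n\}\ge1/10 .
$$
*The supremum may be restricted to Gaussian innovations.*

For fixed $s$, the minimax rate is therefore
$$
\Big\{\frac{(\log n)^{s-1/2}\log d}{n}\Big\}^{\beta/(2\beta+1)},
$$
in fixed as well as in high dimension. At $\beta=2$ this is the order obtained in [6], multiplied by a power of $\log n$.

Now let $s$ grow, with $d\ge2s+1$ and $\log d=n^{o(1)}$. Then *the minimax rate is $n^{-\beta/(2\beta+1)+o(1)}$ if and only if $s=o(\log n)$.* Indeed, $s=o(\log n)$ gives $C^{\pm s}\Lambda=n^{o(1)}$. Otherwise, along a subsequence, $\mathcal P(s)\supset\mathcal P(s')$ with $s'=\lfloor c'\log n\rfloor$ and $c'$ as small as we wish. At $s'$ we have $\Lambda\ge(1/c')^{s'-1/2}$, and for small $c'$ this outweighs the factor $C^{-s'}$ in Theorem 3.2 by a power of $n$.

### 3.3 Pattern recovery

We now allow every entry to be rough. Define the strength of an edge on $I$, and the pattern on $I$, by
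$$
\sigma_{jk}=\Big(\frac1N\sum_{i\in I}A_{i,jk}^2\Big)^{1/2},\qquad S(I)=\{(j,k):\sigma_{jk}>0\}.
$$

**Theorem 3.3.** *Consider a model in $\mathcal P(s)$ in which, for each $j$, the variables $e_{ij}$, $i\in I$, have a common unknown law. There are $\tau$ and $C$, depending only on $(\bar\rho,M)$, such that with probability at least $1-d^{-5}$,*
$$
\{(j,k):\sigma_{jk}>u_\sharp\}\subset\hat S\subset S(I),\qquad u_\sharp=C^s\Big(\frac{\ell^{s/2}\log d}{N}\Big)^{1/4}.
$$

No minimum signal strength is assumed. Suppose, in analogy with the weak signal class of [6], that the proportion of edges with $\sigma_{jk}\le u$ is at most $L_du^\gamma$. On the event of Theorem 3.3, the false positive rate is zero and the false negative rate is at most $L_du_\sharp^\gamma$.

The exponent $1/4$ cannot be improved.

**Theorem 3.4.** *Let $\log d\le N$ and $\delta=c\{(\log d)/N\}^{1/4}$ for a small absolute constant $c$. For every estimator $\hat S$ there is a model in $\mathcal P(1)$, with iid $N(\mathbf 0,I)$ innovations and all $\sigma_{jk}\in\{0,\delta\}$, such that $\mathbb P\{\hat S\ne S(I)\}\ge1/10$.*

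### 3.4 The critical in-degree

If $\log d\le n^{1-\epsilon}$ and $s\le c\log n$, then (3.1) and Theorem 3.3 with $N=n-1$ give polynomial rates. At a larger multiple of $\log n$, no method works.

**Theorem 3.5.** *Let $b=10^{-4}$. Consider Gaussian models satisfying Assumptions 2 and 3 in which the $e_{i1}$ are iid, and the hypotheses*
$$
H_0:A_{i,12}=0\text{ for all }i,\qquad H_1:A_{i,12}=b\text{ for all }i.
$$
*Let $\mathcal E$ be the infimum over tests of the sum of the two worst-case error probabilities.*

*(i) Under Assumption 1 with $d\ge s+1$, we have $\mathcal E\ge1-Cne^{-cs}$ for absolute constants $c,C$.*

*(ii) If Assumption 1 is replaced by the condition that each $A_i$ has at most two nonzero entries, and $d\ge3$, then $\mathcal E\ge1-\sqrt{2n/(d-2)}$.*

The constructions for Theorems 3.2 and 3.5 use time-varying innovation covariances. With a constant covariance, (3.1) remains optimal up to logarithms for fixed $s$; see the end of the proof of Theorem 3.2. We do not know whether $\Lambda$ and the degree threshold are necessary in that smaller class.

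## 4 Proofs

For $i\ge2$, let
$$
\mathcal G_i=\sigma(\mathbf g_1,\dots,\mathbf g_{i-2},\mathbf e_1',\dots,\mathbf e_{i-1}'),\qquad \mathbf m_i=\mathbf x_{i-1}-\mathbf g_{i-1},\qquad W_i(S)=e^{-|\mathbf m_{i,S}|^2/2}.
$$
Then $\mathbf m_i$ is $\mathcal G_i$-measurable. Given $\mathcal G_i$, the vector $\mathbf x_{i-1}$ is $N(\mathbf m_i,I)$, and $\mathbf e_i$ is centered and independent of it. The pair $(\mathbf x_{i-1},\mathbf x_i)$ is $\mathcal G_{i+2}$-measurable.

**Lemma 4.1.** *Let $q\le2s$, $\mathbf x\sim N(\mathbf m,I_q)$ and $|\mathbf v|\le1$. Then*
$$
\big|\mathbb E[K(\mathbf x)e^{\iota\mathbf v^\top\mathbf x}]-e^{-|\mathbf m|^2/2}\big|\le n^{-2},\qquad \big|\mathbb E[K(\mathbf x)\,\mathbf v^\top\mathbf x]\big|\le n^{-1}.
$$
*Moreover, $\bar K=|K(\mathbf x)|(1+|\mathbf x|)$ satisfies $\mathbb E\bar K^r\le V_q^{r-1}$ for all $r\ge2$, where $V_q=2e^s(13\ell)^{q/2}$.*

*Proof.* The case $q=0$ is trivial. For $q\ge1$, the density of $\mathbf x$ multiplied by $e^{-|\mathbf x|^2/2}$ equals $2^{-q/2}e^{-|\mathbf m|^2/4}$ times the density of $N(\mathbf m/2,I/2)$. Let $\mathbf z\sim N(\mathbf 0,2I_q)$. By Fubini's theorem,
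$$
\mathbb E[K(\mathbf x)e^{\iota\mathbf v^\top\mathbf x}]=e^{-|\mathbf m|^2/4}\,\mathbb E\big[e^{\iota\mathbf z^\top\mathbf m/2}\mathbf 1(|\mathbf z-\mathbf v|\le R)\big],
$$
$$
\mathbb E[K(\mathbf x)\mathbf v^\top\mathbf x]=\tfrac12e^{-|\mathbf m|^2/4}\,\mathbb E\big[\mathbf v^\top(\mathbf m+\iota\mathbf z)e^{\iota\mathbf z^\top\mathbf m/2}\mathbf 1(|\mathbf z|\le R)\big].
$$
Without the indicators, the right sides equal $e^{-|\mathbf m|^2/2}$ and $0$. Since $\mathbb Ee^{|\mathbf z|^2/8}=2^{q/2}$, we have $\mathbb P(|\mathbf z|>R-1)\le n^{-2}$. This gives the first bound. The second follows from the Cauchy–Schwarz inequality and $(|\mathbf m|^2+2)e^{-|\mathbf m|^2/2}\le2$.

Next, using $R^2/2\le13s\ell$ and $\Gamma(x+1)\ge s^xe^{-s}$,
$$
v:=(2\pi)^{-q/2}\operatorname{vol}\{|\boldsymbol\nu|\le R\}=\frac{(R^2/2)^{q/2}}{\Gamma(q/2+1)}\le\frac{V_q}2 .
$$
As $(1+t)^2e^{-t^2}\le2$, we have $\bar K\le2v$. The density of $\mathbf x$ is at most $(2\pi)^{-q/2}$, so Plancherel's identity gives $\mathbb E\bar K^2\le2v$. The moment bound follows. ∎

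**Lemma 4.2.** *Let $Z_i$ be real and $\mathcal G_{i+2}$-measurable, with $\mathbb E(|Z_i|^r\mid\mathcal G_i)\le r!\,C_0^rV^{r-1}$ for all integers $r\ge2$. If $|I|=N$ and $0<u\le N/V$, then*
$$
\mathbb P\Big\{\Big|\frac1N\sum_{i\in I}\{Z_i-\mathbb E(Z_i\mid\mathcal G_i)\}\Big|>6C_0\sqrt{Vu/N}\Big\}\le4e^{-u}.
$$

*Proof.* For $|t|C_0V\le1/2$, the exponential series gives
$$
\mathbb E(e^{tZ_i}\mid\mathcal G_i)\le\exp\{t\,\mathbb E(Z_i\mid\mathcal G_i)+2t^2C_0^2V\}.
$$
Iterate this separately over even and odd $i$. Then apply Markov's inequality with $t=\pm\sqrt{u/(NV)}/(2C_0)$. ∎

**Lemma 4.3.** *Let $\kappa=(1+M)/(1-\bar\rho)^2$. For deterministic $c_i\in[0,1]$, any $l\in J$ and any $u>0$,*
$$
\mathbb P\Big\{\sum_ic_im_{il}^2>4\kappa\Big(\sum_ic_i+u\Big)\Big\}\le e^{-u}.
$$

*Proof.* Expand $\sum_it_im_{il}$ by (1.1). The coefficient vectors of $\mathbf g_h$ and of $\mathbf e'_h$ have norm at most $\sum_{r\ge0}\bar\rho^{\,r}|t_{h+1+r}|$. Young's convolution inequality therefore gives $\mathbb E\exp(\sum_it_im_{il})\le\exp(\kappa\sum_it_i^2/2)$.

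As in [12], take $t_i=\zeta_i\sqrt{c_i/(2\kappa)}$ with independent standard normal $\zeta_i$, and average over them. This yields
$$
\mathbb E\exp\Big(\sum_i\frac{c_im_{il}^2}{4\kappa}\Big)\le\prod_i(1-c_i/2)^{-1/2}\le e^{\sum_ic_i}.
$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1.** We first show that, with probability at least $1-d^{-5}$,
$$
|\tilde A_{jk}(N)-A_{i_0,jk}|\le\tau^s\{B_{jk}(N)+\varepsilon_N\}\qquad\text{for all }j,k,N. \tag{4.1}
$$
The left side is at most $2$, so we need only consider $N$ with $\varepsilon_N\le2\tau^{-s}$. Put $u=Cs\log(d|\mathcal N|)$ with $C$ large. The constants $C$ below do not depend on $\tau$. For large $\tau$, these $N$ satisfy $u\le N/V_{2s-1}\le N$.

*Step 1: a set containing the other parents.* Fix $j,k,N$ and a set $S\not\ni k$ with $S\supset S_j\setminus\{k\}$ and $|S|\le2s-1$. On $I_N$, write $A_{i,jk}=\mathbf u_i^\top\boldsymbol\theta+\delta_i$ with $|\delta_i|\le B_{jk}(N)\le1$. Let $\mathbf a_i$ be row $j$ of $A_i$, so that $|\mathbf a_i|\le1$. Then (2.1) reads
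$$
G(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\frac1N\sum_{i\in I_N}\xi_iy_i\mathbf u_i,\qquad G=\frac1N\sum_{i\in I_N}\xi_iX_{i-1,k}\mathbf u_i\mathbf u_i^\top,
$$
where $y_i=\delta_iX_{i-1,k}+\mathbf a_{i,S}^\top\mathbf x_{i-1,S}+e_{ij}$.

Given $\mathcal G_i$, the variables $\mathbf x_{i-1,S}$, $X_{i-1,k}$ and $e_{ij}$ are independent. Also,
$$
w_i:=\mathbb E\big(X_{i-1,k}^2e^{-X_{i-1,k}^2/2}\mid\mathcal G_i\big)=\frac{2+m_{ik}^2}{4\sqrt2}\,e^{-m_{ik}^2/4}\in\Big[\tfrac13e^{-m_{ik}^2/4},\,1\Big].
$$
Lemma 4.1 therefore gives
$$
|\mathbb E(\xi_iX_{i-1,k}\mid\mathcal G_i)-W_i(S)w_i|\le n^{-2},\qquad |\mathbb E(\xi_iy_i\mid\mathcal G_i)|\le2B_{jk}(N)+n^{-1}.
$$
The second bound holds at each $i$ separately, which is why the other coefficients need no regularity.

We have $|\xi_iX_{i-1,k}|\le\bar K$ and $|\xi_iy_i|\le\bar K(1+|e_{ij}|)$. Hence Lemma 4.2 applies to each entry of the two sums, with $V=V_{2s-1}\le C^s\Lambda$ and $C_0=C_0(M)$. Over all $(j,k,N,S)$ there are at most $Cd^2(d+1)^{2s}|\mathcal N|$ such entries. By a union bound and Lemma 4.3, with probability at least $1-d^{-5}$ we have, for all these choices,
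$$
\rho\Big(G-\frac1N\sum_{i\in I_N}W_i(S)w_i\mathbf u_i\mathbf u_i^\top\Big)\le C^s\varepsilon_N,\qquad \Big|\frac1N\sum_{i\in I_N}\xi_iy_i\mathbf u_i\Big|\le CB_{jk}(N)+C^s\varepsilon_N,
$$
and $\max_l\sum_{i\in I_N}m_{il}^2\le CN$.

For a unit vector $\mathbf v$, let $c_i=(\mathbf v^\top\mathbf u_i)^2\le p+1$. We have $\sum_ic_i\ge cN$. Indeed, after a bounded translation of the argument, the matrices $N^{-1}\sum_i\mathbf u_i\mathbf u_i^\top$ are positive definite for $N\ge p+1$ and converge to the Hilbert matrix. By Jensen's inequality,
$$
\sum_ic_iW_i(S)w_i\ge\frac13\Big(\sum_ic_i\Big)\exp\Big\{-\frac{\sum_ic_i|\mathbf m_{i,S\cup\{k\}}|^2}{2\sum_ic_i}\Big\}\ge C^{-s}N. \tag{4.2}
$$
For large $\tau$, the smallest eigenvalue of $G$ is thus at least $C^{-s}/2$. It follows that
$$
|\hat b(S)-A_{i_0,jk}|\le\varepsilon':=\tau^s\{B_{jk}(N)+\varepsilon_N\}.
$$

*Step 2: unknown parents.* Let $b=A_{i_0,jk}$ and $S^*=S_j\setminus\{k\}$. Taking $T=S^*$ shows that $b^+\ge b-\varepsilon'$ and $b^-\le b+\varepsilon'$.

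If $k\notin S_j$, then $b=0$, and the median of $b^-,0,b^+$ lies in $[-\varepsilon',\varepsilon']$. If $k\in S_j$, then $|S^*|\le s-1$, and taking $S=S^*$ shows that $b^+\le b+\varepsilon'$ and $b^-\ge b-\varepsilon'$. Both $b^\pm$ are then within $\varepsilon'$ of $b$, and so is the median. This proves (4.1).

*Step 3: the window.* Suppose $B_{jk}(N)\le\varepsilon_N$. The same inequality holds for all $N'\le N$, because the windows are nested. By (4.1), $A_{i_0,jk}\in\bigcap_{N'\le N}\mathcal C_{N'}$. Hence $\hat A_{jk}\in\mathcal C_N$, and the error is at most $4\tau^s\varepsilon_N$. ∎

**Proof of Theorem 3.3.** If $\tau^s\eta_N\ge1$, then $\hat S=\emptyset$ and $u_\sharp\ge1$ for large $C$, so there is nothing to prove. Assume $\tau^s\eta_N<1$, with $\tau$ large.

Let $\phi_j=\mathbb Ee^{\iota\omega e_{ij}}$. Since $\operatorname{Var}(e_{ij})\le1+M$, we have $|\phi_j|\ge1/2$. Let $\mathbf a_i$ be row $j$ of $A_i$. For $|S|\le s$, put
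$$
\chi_i(S)=\exp\big(\iota\omega\,\mathbf a_{i,S^c}^\top\mathbf m_{i,S^c}-\omega^2|\mathbf a_{i,S^c}|^2/2\big).
$$
By conditional independence and Lemma 4.1, the conditional means of $K(\mathbf x_{i-1,S})e^{\iota\omega X_{ij}}$ and $K(\mathbf x_{i-1,S})$ are within $n^{-2}$ of $\phi_j\chi_i(S)W_i(S)$ and $W_i(S)$, respectively.

Apply Lemma 4.2 to real and imaginary parts, with $V=V_s$ and $u=Cs\log d$. Apply Lemma 4.3 on $I$ with $c_i=1$ and with $c_i=A_{i,jk}^2$. All the resulting bounds hold together with probability at least $1-d^{-5}$. As in (4.2), $\sum_iW_i(S)\ge C^{-s}N$. Consequently, for large $\tau$,
$$
|T_j(S)-T_j^\circ(S)|\le\frac{\tau^s\eta_N}2,\qquad T_j^\circ(S):=|\phi_j|\,\frac{|\sum_iW_i(S)\chi_i(S)|}{\sum_iW_i(S)} .
$$

We always have $T_j^\circ(S)\le|\phi_j|$, with equality at $S=\{l:\sigma_{jl}>0\}$. If $\sigma_{jk}=0$, both maxima in the definition of $\hat S$ are therefore within $\tau^s\eta_N/2$ of $|\phi_j|$. Thus $(j,k)\notin\hat S$.

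Now let $\sigma_{jk}>u_\sharp$. Since $N\eta_N\ge\log d$, we have $N\sigma_{jk}^2\ge u$ when the constant in $u_\sharp$ is large. Lemma 4.3 and Jensen's inequality then give $\sum_iW_i(S)A_{i,jk}^2\ge C^{-s}N\sigma_{jk}^2$. If $k\notin S$, then $|\chi_i(S)|\le1-\omega^2A_{i,jk}^2/4$, and so
$$
T_j^\circ(S)\le|\phi_j|-\frac{\omega^2}{8N}\sum_iW_i(S)A_{i,jk}^2\le|\phi_j|-C^{-s}\sigma_{jk}^2 .
$$
For a large constant in $u_\sharp$, the gap $C^{-s}\sigma_{jk}^2$ exceeds $2\tau^s\eta_N$. Hence $(j,k)\in\hat S$. ∎

**A common construction for the lower bounds.** A *block* consists of $q+2$ series $(\mathbf z,w,y)$ with $\mathbf z\in\mathbb R^q$. The series $\mathbf z$ and $w$ have no parents. The series $y$ has parents among $(\mathbf z,w)$ and has independent $N(0,1)$ innovations. Different blocks are independent, and unused series are standard white noise.

The triples $\mathbf o_i=(\mathbf z_{i-1},w_{i-1},y_i)$, $2\le i\le n$, are independent. The law of $\mathbf o_i$ is specified by the covariance of $(\mathbf z_{i-1},w_{i-1})$ and the $y$-row of $A_i$. The remaining variables $y_1,\mathbf z_n,w_n$ are standard normal under every hypothesis.

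Call these parameters *admissible* if the covariance has eigenvalues in $[1/4,3]$ and the row has norm at most $1/2$. Multiplying the process by $2$ leaves the $A_i$ unchanged and then gives Assumptions 2 and 3. We draw the parameters from priors, independently over time and blocks, and bound worst-case error probabilities below by their averages.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The standard inequalities between divergences used below are in [18, Section 2.4].

**Lemma 4.4.** *Let $P_h=\bigotimes_iP_{h,i}$ for $h=0,1$. Suppose that $H_i^2=H^2(P_{0,i},P_{1,i})\le1$ and $2\sum_iH_i^2\le\log(G+1)$, where $G\ge1$. Let $G$ independent blocks have law $P_0$ or $P_1$ according to independent fair labels. Then no procedure finds all the labels with probability above $9/10$.*

*Proof.* The Bayes error for one label is
$$
\tfrac12\int\min(dP_0,dP_1)\ge\tfrac14\prod_i(1-H_i^2/2)^2\ge\frac1{4(G+1)}.
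$$
The posterior factorizes over blocks. The best success probability is thus at most $\{1-1/(4G+4)\}^G\le e^{-1/8}<9/10$. ∎

The next lemma produces the factor $\Lambda$. Building priors from polynomial approximation goes back to [14].

**Lemma 4.5.** *For integers $q,D\ge1$, there is a step function $h$ on $[0,1]$ with $|h|\le3^{qD}$ such that*
$$
Q(t)=1-t\int_0^1h(v)e^{-vt}\,dv
$$
*satisfies $\mathbb E\,Q(|\mathbf z|^2/2)^2\le3(6/D)^{q/2}$ for $\mathbf z\sim N(\mathbf 0,I_q)$.*

*Proof.* Let $U$ be the Chebyshev polynomial of degree $D-1$ defined by $U(\cos\theta)=\sin(D\theta)/\sin\theta$. By the three-term recurrence, the absolute values of its coefficients sum to at most $3^D$. Put
$$
Q(t)=\big\{U(e^{-t/(qD)})/D\big\}^q=\sum_rc_re^{-v_rt}.
$$
Here $v_r\in[0,1]$, $\sum_rc_r=1$ and $\sum_r|c_r|\le3^{qD}$. The required representation holds with $h(v)=\sum_{r:v_r>v}c_r$.

If $\cos\theta=e^{-t/(qD)}$, then $\sin^2\theta\ge\min\{t/(qD),1/2\}$. Since $|U(\cos\theta)|\le\min(D,1/|\sin\theta|)$, we get
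$$
Q(t)^2\le\min\{1,(q/(Dt))^q\}+(2/D^2)^q .
$$
The density of $|\mathbf z|^2/2$ is at most $t^{q/2-1}/\Gamma(q/2)$. The first term therefore has expectation at most $2(q/D)^{q/2}/\Gamma(q/2+1)\le2(2e/D)^{q/2}$. The second term is at most $(6/D)^{q/2}$. ∎

**Lemma 4.6.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $q=2s-1$, $0<\delta\le\min(\delta_0,e^{-9q})$ and $0\le b\le\delta$. There are two priors on the admissible parameters of one triple such that:*

- *under the first, the parents of $y$ lie in $\{z_1,\dots,z_s\}$;*
- *under the second, they lie in $\{z_{s+1},\dots,z_q,w\}$, and the coefficient of $w$ is $b$;*
- *the mixture laws satisfy $H^2(P_0,P_1)\le C^q\delta^2\{q/\log(1/\delta)\}^{q/2}$.*

*Proof.* Put $\gamma=\delta^{1/8}$ and $D=\lfloor\log(1/\delta)/(9q)\rfloor\ge1$. Take $h$ from Lemma 4.5, so that $|h|\le\delta^{-1/8}$.

Draw independently $E\sim\text{Bernoulli}(\gamma)$, $v$ uniform on $[0,1]$, $l$ uniform on $\{1,\dots,q\}$, and a fair sign $\zeta$. Under both priors, let
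$$
\mathbf z\sim N\big(\mathbf 0,(1+Ev)^{-1}I_q\big),\qquad w\mid\mathbf z\sim N(E\zeta\gamma z_l,1).
$$
Put
$$
\alpha=\frac{E\zeta\,b\,q\,h(v)}{2\gamma^2(1+v)^{q/2}},\qquad\text{so that }|\alpha|\le q\delta^{5/8}.
$$
Under the two priors, let $y$ have conditional means
$$
\mu_0=\mathbf 1(l\le s)\,\alpha z_l,\qquad \mu_1=bw-\mathbf 1(l>s)\,\alpha z_l .
$$
These parameters have the required parent sets, and they are admissible when $\delta_0$ is small.

Let $L_0,L_1$ be the densities of $P_0,P_1$ relative to the standard normal law of $\mathbf o=(\mathbf z,w,y)$. Put $t=|\mathbf z|^2/2$, and let $\mathbb E_*$ denote the average over $(E,v,l,\zeta)$. Then
$$
L_1-L_0=\mathbb E_*\big[F\,(e^{\mu_1y-\mu_1^2/2}-e^{\mu_0y-\mu_0^2/2})\big],\qquad F=\big\{(1+v)^{q/2}e^{-vt}e^{\zeta\gamma z_lw-\gamma^2z_l^2/2}\big\}^E .
$$
Call a function *negligible* if it is bounded in absolute value by $C^q\delta^{9/8}e^{|\mathbf o|^2/8}$. We make three approximations.

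First, $|\mu_0|,|\mu_1|\le2q\delta^{5/8}|\mathbf o|$ and $F\le2^{q/2}e^{\gamma|\mathbf o|^2}$. The second-order Taylor terms in $\mu_0,\mu_1$ carry a factor $\delta^{5/4}$. So, up to a negligible term,
$$
L_1-L_0=y\,\mathbb E_*[F(bw-\alpha z_l)].
$$

Second, $F=1$ with probability at least $1-\gamma$, and $b\gamma\le\delta^{9/8}$. Hence $byw\,\mathbb E_*F$ differs from $byw$ by a negligible term.

Third, averaging over $E$, $\zeta$ and $l$ gives
$$
y\,\mathbb E_*[F\alpha z_l]=\frac{by}{2\gamma}\sum_{l=1}^qz_l\,e^{-\gamma^2z_l^2/2}\sinh(\gamma z_lw)\int_0^1h(v)e^{-vt}\,dv .
$$
Replacing $e^{-\gamma^2z_l^2/2}\sinh(\gamma z_lw)$ by $\gamma z_lw$ produces an error with factor $b\gamma^2\sup|h|\le\delta^{9/8}$, which is negligible. What remains is $byw\{1-Q(t)\}$.

Altogether, $L_1-L_0=byw\,Q(t)$ up to a negligible term. We also have $L_0\ge1-\gamma\ge1/2$, and $\mathbb Ee^{|\mathbf o|^2/4}=2^{(q+2)/2}$ under the standard normal law. Therefore
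$$
H^2(P_0,P_1)\le2\,\mathbb E(L_1-L_0)^2\le12\,\delta^2(6/D)^{q/2}+C^q\delta^{9/4}.
$$
Since $\delta^{1/4}\le e^{-2qD}\le D^{-q/2}$ and $D\ge\log(1/\delta)/(18q)$, the lemma follows. ∎

**Proof of Theorem 3.2.** Let $\delta=C_1^{-s}r_n$, where $C_1\ge1$ is chosen below. If the constant $c$ in $s\le c\log n$ is small, then $\Lambda\le n^{\epsilon/2}$. Hence $\log(1/\delta)\ge c'\log n$ with $c'=\epsilon\beta/(4\beta+2)$. After decreasing $c$, Lemma 4.6 applies, and its bound is at most $C^s\delta^2/\Lambda\le1$, with $C$ independent of $C_1$.

Let $f:\mathbb R\to[0,1]$ be a smooth function supported on $[-1,1]$ with $f(0)=1$. Put
$$
b_i=\delta f\{(i-i_0)/N\},\qquad N=C_2\,n\,\delta^{1/\beta}.
$$
For large $C_2=C_2(\beta,L)$, the sequence $(b_i)$ is $(\beta,L)$-smooth.

Use $G=\lfloor d/(2s+1)\rfloor$ blocks. In a block with label $0$ or $1$, draw the parameters at time $i$ from the corresponding prior of Lemma 4.6 with $b=b_i$. Every resulting model satisfies Assumption 1, and the two priors coincide when $b_i=0$. Provided $N\ge1$,
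$$
\sum_iH_i^2\le\frac{3NC^s\delta^2}{\Lambda}\le C^sC_1^{-s(2\beta+1)/\beta}\log d .
$$
We have $\log d\le\{1+\log_2(2s+1)\}\log(G+1)$. For large $C_1$, the right side is therefore at most $\frac12\log(G+1)$. Decreasing $c$ once more ensures that $N\ge1$.

In each block, the $(y,w)$ entry is $(\beta,L)$-smooth, and at time $i_0$ it equals $0$ or $\delta$ according to the label. An estimator with $\Delta(\hat A)<\delta/2$ would reveal all the labels. Lemma 4.4 completes the proof.

With $q=0$ and iid $N(\mathbf 0,I)$ innovations we have $H_i^2\le b_i^2/2$. The same argument then gives the classical lower bound $c\{(\log d)/n\}^{\beta/(2\beta+1)}$. ∎

**Proof of Theorem 3.4.** Use $G=\lfloor d/2\rfloor$ blocks with $q=0$ and standard normal innovations. Under label $0$ there is no edge. Under label $1$, the coefficient of $w$ is $\pm\delta$ with independent fair signs on $I$, and is zero elsewhere. For $i\in I$ and small $\delta$,
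$$
H_i^2\le\chi^2(P_{1,i},P_{0,i})=\mathbb E\cosh(\delta^2w^2)-1\le C\delta^4 .
$$
Since $\log(G+1)\ge\frac12\log d$, Lemma 4.4 applies when $c$ is small. ∎

**Proof of Theorem 3.5.** Use one block, with $y$ and $w$ as series $1$ and $2$. For $h\in\{0,1\}$, let
$$
\Omega_h=\begin{pmatrix}1&hb\\hb&1+hb^2\end{pmatrix}.
$$
Consider the Gaussian laws
$$
\mathbf z\sim N(\mathbf 0,vI_q),\qquad (w,y)^\top\mid\mathbf z\sim N(B\mathbf z,\Omega_h),\qquad \tfrac12\le v\le2,\quad\rho(B)\le0.16 . \tag{4.3}
$$
Let $B_1,B_2$ be the rows of $B$. Under (4.3), $w=B_1\mathbf z+\epsilon_1$ and $y=hb\,w+(B_2-hbB_1)\mathbf z+\epsilon_2$, with independent standard normal $\epsilon_1,\epsilon_2$. These laws are therefore admissible and satisfy $H_h$.

The matrix $\Omega_1-\Omega_0$ has negative determinant. It can thus be written as $p_1\mathbf v_1\mathbf v_1^\top-p_0\mathbf v_0\mathbf v_0^\top$, with unit vectors $\mathbf v_0,\mathbf v_1$ and $0<p_0,p_1\le2b$. The matrix
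$$
\Omega_*=\Omega_h-p_h\mathbf v_h\mathbf v_h^\top
$$
is positive definite and does not depend on $h$.

*(i)* We may assume $s\ge9$. Put $a=\lfloor(s-1)/8\rfloor$, $q=8a$ and $\kappa_0=4b=1/2500$. Let $Y,Y_0,Y_1$ be iid $\text{Gamma}(a,1)$, and let $\Theta$ be independent and uniform on the unit sphere of $\mathbb R^q$. Define a law $P_*$ by
$$
\mathbf z=\sqrt{8Y}\,\Theta,\qquad (w,y)^\top\mid Y,Y_0,Y_1,\Theta\ \sim\ N\Big(\mathbf 0,\ \Omega_*+\frac{\kappa_0}a\sum_{r=0}^1Y_r\mathbf v_r\mathbf v_r^\top\Big).
$$
We show that, for each $h$, the law $P_*$ is within $Ce^{-ca}$ in total variation of a mixture of the laws (4.3).

Realize $Y_h$ as the $a$-th arrival time of a unit-rate Poisson process. Let $\Pi$ count the arrivals up to time $t_h=p_ha/\kappa_0\le a/2$. Then $\mathbb P(\Pi\ge a)\le e^{-ca}$.

Condition on a value $\Pi<a$. Then $Y_h'=Y_h-t_h$ is $\text{Gamma}(a-\Pi,1)$. With $Y'_{1-h}=Y_{1-h}$, the conditional covariance of $(w,y)$ becomes
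$$
\Omega_h+\frac{\kappa_0}a\sum_{r=0}^1Y_r'\mathbf v_r\mathbf v_r^\top .
$$
Add an independent $Y''\sim\text{Gamma}(a+\Pi,1)$, and put $Z=Y+Y_0'+Y_1'+Y''$. The sum $Z$ is $\text{Gamma}(4a,1)$ and is independent of the proportions $(D,D_0,D_1)=(Y,Y_0',Y_1')/Z$. Hence $\sqrt{2Z}\,\Theta$ is $N(\mathbf 0,I_q)$ and is independent of these proportions. Given the proportions, we thus have
$$
\mathbf z\sim N(\mathbf 0,4DI_q),\qquad Y_r'=\frac{D_r|\mathbf z|^2}{8D}.
$$

Take independent $\mathbf f_0,\mathbf f_1\sim N(\mathbf 0,I_q)$, and set
$$
B=\sum_{r=0}^1\Big(\frac{\kappa_0D_r}{8aD}\Big)^{1/2}\mathbf v_r\mathbf f_r^\top .
$$
Given $\mathbf z$ and the proportions, $B\mathbf z$ is centered Gaussian with covariance $(\kappa_0/a)\sum_rY_r'\mathbf v_r\mathbf v_r^\top$. We may therefore generate $(w,y)^\top$ as $B\mathbf z$ plus an independent $N(\mathbf 0,\Omega_h)$ vector.

Since $D\sim\text{Beta}(a,3a)$, Chernoff bounds show that $1/8\le D\le1/2$ and $|\mathbf f_0|^2,|\mathbf f_1|^2\le16a$, except with probability $Ce^{-ca}$. On this event, $\rho(B)\le8\sqrt{\kappa_0}=0.16$. The conditional law of the triple given $(\Pi,D,D_0,D_1,\mathbf f_0,\mathbf f_1)$ is then of the form (4.3). On the exceptional events we substitute $v=1$ and $B=0$.

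This gives a prior under each $H_h$ whose mixture is within $Ce^{-ca}$ of $P_*$. Using these priors independently over time, the two laws of the whole sample are within $Cne^{-cs}$ in total variation. This proves (i).

*(ii)* Take $q=d-2$, $v=1$ and $B\mathbf z=\sqrt{p_{1-h}}\,z_l\,\mathbf v_{1-h}$ in (4.3), with $l$ uniform on $\{1,\dots,q\}$. Each $A_i$ then has at most two nonzero entries. The marginal laws of $\mathbf z$ and of $(w,y)$ do not depend on $h$. Let $P_*$ be their product.

The density of the mixture relative to $P_*$ has the form $q^{-1}\sum_lL(z_l,w,y)$. Under $P_*$, given $(w,y)$, the summands are independent with mean one. A Gaussian integral gives
$$
\mathbb EL^2=1+p_{1-h}\mathbf v_{1-h}^\top\Omega_h^{-1}\mathbf v_{1-h}\le2 .
$$
The $\chi^2$ divergence from $P_*$ is thus at most $1/q$ per triple. By Pinsker's inequality, each law of the whole sample is within $\sqrt{n/(2q)}$ of a common law. This proves (ii). ∎
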